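\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\defn}[1]{\textbf{\textit{\boldmath #1}}}
\newcommand{\Imp}{\textsc{Impartial}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\open}{open}
\tikzset{nd/.style={circle,draw,minimum size=7mm,inner sep=0pt}}

\title{Complexity of Impartial Motion Planning:\\
A Trichotomy for Bounce-Free Reversible Deterministic Gadgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In impartial motion planning, two players take turns moving one robot through
a system of gadgets, no gadget may be used twice in a row, and a player who
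cannot move loses. Ani et al.\ proved this game EXPTIME-complete for reversible
deterministic gadgets with interacting tunnels, and asked about other gadgets.
We classify the problem of deciding a first-player win for every finite set of
reversible deterministic gadgets that are \emph{bounce-free}, meaning that no
transition ends at the location where it starts. Tunnels are not required.
The problem is in P if no transition changes the available traversals.
Otherwise it is coNP-complete if every gadget is a \emph{pointer}, a
many-location version of the 1-toggle, and EXPTIME-complete in all remaining
cases. Both lower bounds hold for planar systems.
In particular, one gadget with one tunnel and three states gives an
EXPTIME-complete game. So do 1-toggles together with undirected wires, although
the game is coNP-complete for the former alone and in P for the latter alone.
We also give a gadget, outside this class, whose impartial game is
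EXPTIME-complete and whose usual two-robot race is in P.
\end{abstract}

\section{Introduction}

A gadget usually makes unbounded motion planning hard by acting at a distance:
crossing it in one place opens or closes a passage in another. This paper shows
that, when two opponents share a robot, far less is needed, and it determines
exactly how much for a natural class of gadgets.

We work in the \defn{motion-planning-through-gadgets framework}
\cite{DGLR18,DHL20}, where a robot walks through a network of finite-state
devices. The best understood devices are the reversible deterministic
$k$-tunnel gadgets. For these, 1-player reachability is PSPACE-complete if the
tunnels \defn{interact}, meaning that crossing one can change the
traversability of another, and is in NL otherwise \cite{DHL20}.
(Reconfiguration can be hard without interaction \cite{ADD22}.)
Ani, Coulombe, Demaine, Diomidov, Gomez, Hendrickson, and Lynch \cite{ACD23}
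introduced the \defn{impartial game}, with one shared robot and a ko rule.
They proved it EXPTIME-complete for every reversible deterministic $k$-tunnel
gadget with interacting tunnels \cite[Theorem~5.3]{ACD23}, which is the
strongest previous result on this game that we know of. They asked whether
other gadgets have different complexity, whether some are provably easier, and
whether the impartial game can be harder than the game with one robot per
player.

We answer these three questions. Our main result, Theorem~\ref{thm:main},
classifies all finite sets of reversible deterministic gadgets that are
\defn{bounce-free}: every transition joins two different locations. This class
contains the reversible deterministic $k$-tunnel gadgets, interacting or not,
as well as gadgets without tunnels such as the spinners of \cite{DGLR18}.
There are three cases.

\paragraph{Static gadgets.}
If the available traversals never change, the game has polynomially many
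essentially different positions and is in P. In Section~\ref{sec:static} we
show that it is P-complete already for undirected wires. A succinct version of
this reduction later supplies our EXPTIME lower bound.

\paragraph{Pointers.}
With 1-toggles, the game is a relative of Geography: move a token along an arc
of a directed graph and reverse that arc, without undoing the previous move.
Deleting the arc instead gives Edge Geography, which is PSPACE-complete on
directed and on undirected graphs \cite{Sch78,FSU93}. The reversal game has
exponentially many positions and can last forever, so one might expect it to be
harder still. In Section~\ref{sec:pointers} we prove that deciding a
first-player win is \emph{coNP-complete}, and deciding a second-player win is
NP-complete. The reason is that, whenever the first player has a real choice,
the outcome can be computed in polynomial time. The same holds for
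\defn{pointers}, gadgets that always send the robot to the location where it
last entered.

\paragraph{All other sets.}
In Section~\ref{sec:exp} we prove that every other set in the class gives an
EXPTIME-complete game, even in planar systems. This extends the theorem of
\cite{ACD23} to planar systems, to non-interacting tunnels, and to gadgets
without tunnels. Within the class it cannot be extended to any further set
unless $\mathrm{coNP}=\mathrm{EXPTIME}$. One hard gadget is a single tunnel with
three states, whose 1-player problem is in NL. Another hard set consists of the
1-toggle and the wire. Thus two easy gadgets can be hard together, which never
happens in the full characterizations of \cite{DHL20}. Finally, the same
reduction gives a two-state gadget outside the class for which the impartial
game is unconditionally harder than the two-robot race.

\section{Gadget Model}\label{sec:model}

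\subsection{Gadgets and the Impartial Game}

We follow \cite{DGLR18,DHL20,ACD23}. A \defn{gadget} has finitely many
\defn{states}, \defn{locations}, and \defn{transitions}. A transition
$(s,a)\to(s',b)$ lets the robot enter at location $a$ when the state is $s$ and
leave at location $b$, changing the state to~$s'$.

\begin{definition}
A gadget is \defn{deterministic} if at most one transition starts at each pair
$(s,a)$. It is \defn{reversible} if $(s',b)\to(s,a)$ is a transition whenever
$(s,a)\to(s',b)$ is. It is \defn{bounce-free} if $a\ne b$ in every transition
$(s,a)\to(s',b)$.
\end{definition}

In a \defn{$k$-tunnel} gadget the locations form $k$ pairs, and each transition
goes from one member of a pair to the other, so the gadget is bounce-free.
For a deterministic gadget we write $f_s(a)=b$ if there is a transition
$(s,a)\to(s',b)$. The domain of $f_s$ is the set $\open(s)$ of locations
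\defn{open} in $s$. The other locations are \defn{closed}.

A \defn{system} consists of copies of gadgets, an arbitrary initial state for
each copy, and a graph of connections between their locations. We call the
connected components of this graph \defn{nodes}. The system is \defn{planar} if
it can be drawn without crossings, with each gadget a disk whose locations
appear in a cyclic order prescribed for its type. Our planar results hold for
every choice of these orders.

\begin{definition}
In the \defn{impartial game}, a robot starts at a given node, and Players 1 and
2 move alternately, beginning with Player~1. A move takes the robot through one
transition that starts at its current node. The gadget used in the preceding
move, called the \defn{ko gadget}, may not be used. A player with no legal move
loses, and infinite play is a draw. For a fixed finite set $\G$ of gadgets,
$\Imp(\G)$ is the problem of deciding whether Player~1 can force a win in a
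given system of gadgets from~$\G$.
\end{definition}

This problem is in EXPTIME for every $\G$ \cite[Lemma~5.1]{ACD23}. We use two
standard facts about games. First, adding or discarding moves that lose for the
player who makes them changes no outcome. Second, in an explicitly listed game
where some positions have prescribed outcomes, retrograde analysis finds all
outcomes in polynomial time.

\subsection{The Classification}

\begin{definition}
A bounce-free reversible deterministic gadget is \defn{static} if
$f_s=f_{s'}$ for every transition $(s,a)\to(s',b)$. It is a \defn{pointer} if
\begin{enumerate}
\item[(P1)] in each state, all transitions end at the same location; and
\item[(P2)] $\open(s')=(\open(s)\setminus\{a\})\cup\{b\}$ for every transition
$(s,a)\to(s',b)$.
\end{enumerate}
\end{definition}

A pointer with a transition is not static, because by (P2) the transition
closes its own entrance.

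\begin{theorem}\label{thm:main}
Let $\G$ be a finite set of bounce-free reversible deterministic gadgets, at
least one of which has a transition.
\begin{enumerate}
\item If every gadget in $\G$ is static, then $\Imp(\G)$ is P-complete.
\item If every gadget in $\G$ is a pointer, then $\Imp(\G)$ is coNP-complete.
\item Otherwise, $\Imp(\G)$ is EXPTIME-complete.
\end{enumerate}
Parts 2 and 3 also hold when the input is restricted to planar systems.
\end{theorem}

All three cases occur for a single tunnel $\{a,b\}$. The \defn{wire} can always
be crossed in both directions, at the cost of a move, and is static. The
\defn{1-toggle} can be crossed in one direction, which reverses after each
crossing. It is a pointer, and we draw it as an arc. The gadget with states
$0,1,2$ and transitions $(i,a)\leftrightarrow(i+1,b)$ for $i=0,1$ is neither.
A gadget with interacting tunnels is also neither, because some transition
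opens or closes a location other than its two ends.

\subsection{Simulating a 1-Toggle}

A location connected to nothing is a \defn{dead end}. A player who moves the
robot there wins, by the ko rule. To \defn{penalize} a location, connect it only
to a new gadget that has a transition from there to a dead end. A player who
moves the robot to a penalized location loses.

The next construction adapts \cite[Lemmas 4 and 5]{DHL20} to gadgets without
tunnels. As in \cite{ACD23}, it must respect parity and the ko rule.

\begin{lemma}\label{lem:toggle}
Let $G$ be a bounce-free reversible deterministic gadget that is not static.
In any system, a 1-toggle between distinct nodes can be replaced by a constant
number of copies of $G$, preserving the outcome and planarity.
\end{lemma}

\begin{proof}
We first build a \defn{valve}. This is a planar subsystem with a front
location, a back location, and two configurations, \emph{fresh} and
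\emph{spent}. Entering a fresh valve at the front forces an odd number of moves,
ending at the back with the valve spent. Entering a spent valve at the back
forces the reverse sequence. Entering a fresh valve at the back is impossible
or loses.

Suppose some transition $(s,a)\to(s',b)$ does not satisfy $f_s(b)=a$. Take one
copy of $G$ with front $a$, back $b$, fresh state $s$, and all other locations
penalized. This is a valve.

Otherwise, each $f_s$ is a partial matching of the locations. Choose a
transition $(s,a)\to(s',b)$ with $f_s\ne f_{s'}$. After reversing it if
necessary, some pair $\{c,d\}$ is matched in $s'$ but not in $s$. Both states
match $a$ with $b$, so $a,b,c,d$ are distinct. Name $c$ and $d$ so that $c$ is
next to $b$ in the cyclic order of these four locations. Take a copy of $G$ in
state $s$, with front $a$, back $d$, and all locations other than $a,b,c,d$
penalized. Join its $b$ to its $c$ through a transition of a second copy of $G$.
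This can be drawn with $a$ and $d$ on the outer face. Entering at $a$ forces
three moves, ending at $d$, and entering at $d$ afterwards forces their
reverses. In state $s$, location $d$ is matched to none of $a,b,c$, so it is
closed or leads to a penalized location. Again we have a valve.

Now put three valves in a row. The left one is spent and has its back on the
left. The other two are fresh and have their backs on the right. Entering from
the right is impossible or loses. Entering from the left forces an odd number
of moves through the whole row, since the ko rule prevents turning around.
Afterwards the left valve is fresh, so entering from the left is impossible or
loses, and entering from the right forces the reverse sequence. Only one gadget
of the row touches each end, so the ko rule forbids immediate re-entry and
nothing else. Up to losing moves, the row behaves as a 1-toggle.
\end{proof}

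\subsection{Circuits}\label{sec:circuits}

Any Boolean circuit can be converted in polynomial time to a planar circuit of
\textsc{nand} gates with fan-in one or two. Moreover, the inputs can be placed
in order on a horizontal line, with all gates above it and the output gate on
top. To do so, draw all wires upward and replace each crossing by the standard
\textsc{nand} crossover \cite{Gol77,McC81}. The \defn{circuit system} has a node
for each gate and each input, and a 1-toggle from every gate to each of its
arguments. Thus its arcs point downward.

\section{Impartial Motion Planning with Static Gadgets}\label{sec:static}

This section proves part 1 of Theorem~\ref{thm:main}. On a system of wires, the
impartial game is the \defn{non-backtracking game} on an undirected multigraph:
move a token along any edge other than the one just used.

A \defn{Horn system} has \defn{atoms} and \defn{rules}. Each rule has a possibly
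empty set of atoms as premises and one atom as its conclusion. An atom is
\defn{derivable} if it is the root of a finite derivation tree. We use the
familiar game in which one player proposes a rule and the other disputes a
premise. Doubling some edges makes this game work on an undirected graph.
Let $K$ be the bipartite multigraph on atoms and rules in which each rule has
\emph{one} edge to its conclusion and \emph{two} edges to each premise.

\begin{lemma}\label{lem:horn}
Player 1 wins the non-backtracking game on $K$ from an atom $\alpha$ if and only
if $\alpha$ is derivable.
\end{lemma}

\begin{proof}
Player 1 moves from atoms and Player 2 from rules. From a derivable atom,
Player 1 takes the conclusion edge of the last rule in a derivation of minimum
height. Player 2 is stuck or must take a premise edge to an atom with a lower
derivation. Player 1 can repeat this, since he arrives by premise edges and
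leaves by conclusion edges. So he wins.

If $\alpha$ is not derivable, Player 2 can always return the token to an atom
that is not derivable. If the token reaches a rule by its conclusion edge, she
moves to such a premise. If it arrives by a premise edge, she sends it back
along the parallel edge. So she never loses.
\end{proof}

\begin{theorem}\label{thm:static}
If $\G$ is a finite set of static gadgets, at least one of which has a
transition, then $\Imp(\G)$ is P-complete.
\end{theorem}

\begin{proof}
Only the robot's node and the ko gadget affect future play, so retrograde
analysis runs in polynomial time. The two ends of any transition of a static
gadget form a wire. Horn derivability is P-complete \cite{JL76}, and $K$ can be
built in logarithmic space, so Lemma~\ref{lem:horn} gives hardness.
\end{proof}

\section{Impartial Motion Planning with Pointers}\label{sec:pointers}

This section proves part 2 of Theorem~\ref{thm:main}, beginning with the upper
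bound.

\subsection{Model}

Consider a system of pointers, and delete the copies with no open location. For
each remaining gadget $g$, let $B_g$ consist of its open locations and the
location where its transitions currently end. By (P1), (P2), and reversibility,
$B_g$ never changes, and $g$ behaves as follows. It points to one location of
$B_g$. The robot may enter at any other location of $B_g$ and leaves at the one
pointed to, after which $g$ points to the entrance just used. (The same local
rule appears in the arrow protocol \cite{DH98}.)

Let $\head(g)$ be the node containing the location to which $g$ points. For a
node $x$, we call $g$
\begin{itemize}
\item an \defn{exit} of $x$ if $B_g$ meets $x$ and $\head(g)\ne x$;
\item a \defn{pass} at $x$ if $\head(g)=x$ and $B_g$ has at least two locations
in $x$.
\end{itemize}
These terms ignore the ko rule. The legal moves at a node $v$ are its exits and
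passes other than the ko gadget. Using an exit $g$ moves the robot to
$v'=\head(g)$ and sets $\head(g)=v$, so $g$ becomes an exit of $v'$ and ceases
to be an exit of $v$. Using a pass changes only the ko gadget. We may therefore
describe a position by the heads, the robot's node, and the ko gadget.

\subsection{Membership in coNP}

We apply the classical labeling of winning and losing positions to nodes,
although a node does not determine a position.

\begin{definition}
Consider a list of distinct nodes, not containing the robot's node, each marked
\defn{hot} or \defn{cold}. A gadget $g$ is \defn{bad} if $\head(g)$ is hot,
\defn{good} if $\head(g)$ is cold and has no pass other than $g$, and
\defn{neutral} otherwise. The list is a \defn{ranking} if
\begin{itemize}
\item each hot node has a good exit whose head is earlier in the list; and
\item every exit of a cold node is bad and has its head earlier in the list.
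\end{itemize}
A ranking is \defn{maximal} if no node can be appended to it.
\end{definition}

Every prefix of a ranking is a ranking. Every ranking extends greedily to a
maximal one in polynomial time, and extension does not change the status of a
gadget whose head is already listed. We will repeatedly use the following
observation: \emph{a move that starts and ends at unlisted nodes preserves the
ranking and the status of every gadget.} Indeed, it moves at most one head,
between unlisted nodes, so listed nodes keep their exits and passes.

\begin{lemma}\label{lem:rank}
Given a ranking, a legal move through a good exit wins, and a legal move through
a bad exit loses.
\end{lemma}

\begin{proof}
Let $g$ be the exit, and use induction on the place of $x=\head(g)$ in the list.
After the move, the prefix before $x$ is still a ranking. The opponent's legal
moves are the former exits of $x$ and the former passes at $x$ other than $g$.
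If $g$ is bad, then $x$ is hot, and one of these moves is a good exit for the
prefix. If $g$ is good, then all of these moves are bad exits for the prefix.
\end{proof}

Fix a ranking and let the robot be at $v$. A neutral exit of $v$ is an
\defn{advance} if its head is unlisted, and a \defn{detour} otherwise.

Suppose a player takes a detour $g$ to $x$. Then $x$ is cold and has a pass
other than $g$. While the robot stays at $x$, the prefix before $x$ is a
ranking, so every exit of $x$ except $g$ loses. Discard these losing moves.
Play then consists of one or more passes at $x$, possibly followed by $g$,
which returns the robot to $v$ and restores all heads. Nobody is stuck during a
detour: a pass is legal on arrival, and $g$ is legal after any pass.

\begin{lemma}\label{lem:local}
Given a position, a ranking, and the outcome after each advance from the robot's
node, the outcome of the position can be computed in polynomial time.
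\end{lemma}

\begin{proof}
Consider the positions reachable by passes at $v$ and by partial or complete
detours. Each is determined by the ko gadget and the detour in progress, if any,
so there are polynomially many. Every other move from these positions is
decided by Lemma~\ref{lem:rank} or is an advance. The position after an advance
depends only on which advance is taken. Apply retrograde analysis.
\end{proof}

\begin{lemma}\label{lem:draw}
If the ranking is maximal, and the robot's node has no good exit and at least
two neutral exits, then the position is a draw.
\end{lemma}

\begin{proof}
By maximality, every other unlisted node has no good exit and at least one
neutral exit. An advance from $v$ to $v'$ takes one neutral exit from $v$, gives
one to $v'$, and changes the exits of no other node. So afterwards no unlisted
node has a good exit, each has a neutral exit, and the robot's node has at least
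two. Passes and complete detours also preserve these conditions.

Thus, until someone makes a move that loses by Lemma~\ref{lem:rank}, the player
to move can continue the current detour or take a neutral exit other than the ko
gadget. Each player can therefore avoid losing.
\end{proof}

\begin{lemma}\label{lem:easy}
Suppose the ranking is maximal and the ko gadget is not a good exit of the
robot's node $v$. Then the outcome can be computed in polynomial time, except
possibly when one exit of $v$ is an advance and all its other exits are bad.
\end{lemma}

\begin{proof}
A good exit is legal and wins. If there is none and there are at least two
neutral exits, Lemma~\ref{lem:draw} applies. Outside the exceptional case, the
only remaining possibility is that $v$ has no advance, and then
Lemma~\ref{lem:local} applies.
\end{proof}

\begin{theorem}\label{thm:conp}
For every finite set $\G$ of pointers, $\Imp(\G)$ is in coNP, and deciding
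whether Player~2 can force a win is in NP.
\end{theorem}

\begin{proof}
Consider a position with a ranking, with the robot at $v$. It has \defn{type 1}
if there is no ko gadget or the ko gadget is a bad exit of $v$. It has
\defn{type 2} if the ko gadget is a good exit of $v$. The initial position with
the empty ranking has type~1.

\emph{From type 1, we can either compute the outcome or reduce to a single move,
which leads to type 2 with a longer ranking.} Extend the ranking to a maximal
one. By Lemma~\ref{lem:easy}, we may assume that $v$ has an advance $g$ to a
node $v'$ and that its other exits are bad. Once $g$ is used, all exits of $v$
are bad, so we can append $v$ as cold. There are two cases.
\begin{itemize}
\item Suppose $v$ had no pass. Then $g$ is legal and every other move loses.
After the move, $g$ is a good exit of $v'$, so the new position has type~2.
\item Suppose $v$ had a pass. After the move, $g$ is a detour from $v'$, and it
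remains one when the ranking is extended. Hence Lemma~\ref{lem:easy} computes
the outcome after $g$. Lemma~\ref{lem:local} then computes the outcome of the
original position.
\end{itemize}

\emph{From type 2, each legal move either has an outcome we can compute or leads
to type 1 with a longer ranking.} Let $k$ be the ko gadget.
\begin{itemize}
\item Good and bad exits are decided by Lemma~\ref{lem:rank}.
\item A pass loses, because the opponent replies with $k$.
\item A detour has polynomially many positions, and if the robot returns to $v$,
the player to move wins with $k$. Retrograde analysis gives its outcome.
\item After an advance $g$, the node $v$ still has the good exit $k$, so we can
append $v$ as hot. Then $g$ is a bad exit of the robot's new node, and the new
position has type~1.
\end{itemize}

These rules define a tree whose depth is at most the number of nodes, and whose
children and leaf outcomes are computable in polynomial time. Player 1 moves at
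type 1 and Player 2 at type~2, so the tree branches only on Player 2's turns.
Therefore Player 1 can force a win exactly when he wins every leaf, and Player 2
can force a win exactly when she wins some leaf. A path to a leaf is the
required certificate in both cases.
\end{proof}

\subsection{Hardness}

We now let Player 2 use her choices to select a truth assignment. The value of a
variable is recorded in the parity of the route that the robot takes.

\begin{theorem}\label{thm:conphard}
For planar systems of 1-toggles, each joining two distinct nodes, deciding
whether Player~1 can force a win is coNP-hard, and deciding whether Player~2 can
force a win is NP-hard.
\end{theorem}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,thick]
\node[nd] (u) at (0,0) {$u_i$};
\node[nd] (z) at (2,0) {$z$};
\node[nd] (y) at (2,1.3) {$y$};
\node[nd] (m) at (3.6,0) {$m$};
\node[nd] (p) at (5.2,1.3) {$p$};
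\node[nd] (q) at (3.6,-1.3) {$q$};
\node[nd] (r) at (5.2,-1.3) {$r$};
\node[nd,minimum size=9mm] (v) at (7,0) {$u_{i+1}$};
\foreach \s/\t in {u/y,u/z,y/z,z/m,m/p,m/q,p/y,q/z,q/r,p/v,r/v}
  \draw[->] (\s) -- (\t);
\draw[->,dashed] (2,2.3) node[above] {from the circuit} -- (y);
\end{tikzpicture}
\caption{The subsystem for variable $x_i$. Every arc is a 1-toggle.}
\label{fig:variable}
\end{figure}

\begin{proof}
We reduce from satisfiability of a circuit $C(x_1,\dots,x_n)$. For each $i$,
take nodes $u_i,y,z,m,p,q,r$, where we omit the index on the last six, and the
arcs
\begin{gather*}
u_i\to y,\quad u_i\to z,\quad y\to z,\quad z\to m,\quad m\to p,\quad m\to q,\\
p\to y,\quad q\to z,\quad q\to r,\quad p\to u_{i+1},\quad r\to u_{i+1}
\end{gather*}
of Figure~\ref{fig:variable}. Add the circuit system of $C$, using the $i$th
copy of $y$ as its $i$th input and $u_{n+1}$ as its output gate. The robot starts
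at a new node $u_0$ with one arc $u_0\to u_1$. The system is planar: put the
variables in a row below the circuit, and route the two arcs into $u_{n+1}$
around its right side. There are never any passes.

The intended routes through variable $i$ are
\[
x_i=1:\quad u_i,z,m,p,u_{i+1},\qquad\qquad
x_i=0:\quad u_i,y,z,m,q,r,u_{i+1}.
\]
Both have even length, so Player 2 is to move at every $u_i$ and chooses the
route.

We maintain a ranking during intended play. When the robot leaves a node, append
that node as cold if Player 1 moved and as hot if Player 2 moved. On route 1,
also append $y$ and $q$ as hot just after $z$. On route 0, also append $p$ as hot
just after $y$. Each step is valid:
\begin{itemize}
\item After the first move, $u_0$ has no exit.
\item A node left by Player 2 has a reversed arc to the preceding node of the
route, which is cold.
\item The extra hot nodes have arcs to the cold node $z$ on route 1, and to the
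cold node $y$ on route~0.
\item The exits of any later node left by Player 1 are the reversed arc to the
preceding hot node and its unused original arcs. The only such unused arcs are
$p\to y$ on route 1 and $m\to p$ on route 0. Both end at hot nodes.
\end{itemize}
The only ways to leave an intended route are $m\to q$ and $p\to y$ on route 1,
and $m\to p$ and $q\to z$ on route 0. Each leads to a node that is already hot,
and so loses by Lemma~\ref{lem:rank}.

Just before Player 1 moves to $u_{n+1}$, the $i$th input is hot if $x_i=1$ and
cold if $x_i=0$. Append the gates from the bottom up, as hot if their value is 1
and cold if it is 0. This is a ranking, because a \textsc{nand} gate has value 1
exactly when some argument has value 0. By Lemma~\ref{lem:rank}, Player 1's move
wins if $C(x)=0$ and loses if $C(x)=1$. Hence Player 2 wins if $C$ is
satisfiable, and Player 1 wins otherwise.
\end{proof}

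A pointer with a transition is not static, so Lemma~\ref{lem:toggle} transfers
these lower bounds to it. With Theorem~\ref{thm:conp}, this proves part 2 of
Theorem~\ref{thm:main}.

\section{Impartial Motion Planning with All Other Sets}\label{sec:exp}

This section proves part 3 of Theorem~\ref{thm:main}. We show that 1-toggles and
a readable bit of memory make the game EXPTIME-hard. We then build such a bit
from 1-toggles and any gadget in our class that is not a pointer.

\subsection{Model}

\begin{definition}\label{def:bit}
A \defn{bit} is a planar subsystem with two distinct nodes on its outer face, the
\defn{hub} $h$ and the \defn{probe} $z$, and with \defn{rest configurations} of
values 0 and 1. Anything may be attached at $h$, and 1-toggles pointing into $z$
may be attached at $z$. From every rest configuration, the following must hold.
\begin{enumerate}
\item[(B1)] Exactly one gadget of the bit touches $h$, and it can be entered from
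$h$. Every play that enters it returns to $h$ through that gadget, after an odd
number of moves in total, and leaves the bit at rest with the opposite value.
\item[(B2)] If the robot arrives at $z$ through an attached 1-toggle, the player
to move wins if the value is 1 and loses if it is 0.
\end{enumerate}
\end{definition}

By (B1), flipping a bit acts as a single move from $h$ to $h$, and the opponent
cannot reply by flipping the same bit.

\subsection{EXPTIME-hardness}

Like the formula games of Stockmeyer and Chandra \cite{SC79} used in
\cite{ACD23}, our intermediate game is played by flipping variables. Here the
players share all the variables. An instance of the \defn{flipping game} is a
finite set $U$, a circuit that declares some subsets of $U$ \defn{legal}, and an
initial legal set. A move adds or removes one element so that the result is
legal. It may not use the same element as the preceding move. A player with no
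move loses.

\begin{lemma}\label{lem:flip}
Deciding whether Player 1 can force a win in the flipping game is EXPTIME-hard.
\end{lemma}

\begin{proof}
Every language in EXPTIME is accepted by a one-tape alternating Turing machine
in polynomial space \cite{CKS81}. Fix the machine and an input. Form a Horn
system whose atoms are the configurations within the space bound. An accepting
configuration follows from no premises, an existential configuration follows
from any one successor, and a universal configuration follows from all its
successors together. The input is accepted exactly when the initial
configuration is derivable.

Let $K$ be the multigraph of Lemma~\ref{lem:horn}. Each configuration has a
bounded number of successors and predecessors, so $K$ has maximum degree
$\Delta=O(1)$. Encode atoms by strings of $\ell$ bits and rules by strings of
$\ell+1$ bits, with $\ell$ polynomial, so that in polynomial time we can
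recognize a vertex and list its edges in a fixed order. We will make the legal
sets induce a subdivision of $K$ in the hypercube on~$U$.

Let $U$ be the disjoint union of $X=\{1,\dots,\ell\}\times\{0,1\}$, of
$Y=\{1,\dots,\ell+1\}\times\{0,1\}$, and of \defn{ports}
$p_1,\dots,p_\Delta,q_1,\dots,q_\Delta$. The \defn{name} of a vertex with
encoding $\sigma$ is the set of pairs $(t,\sigma_t)$, taken in $X$ for an atom
and in $Y$ for a rule. No name contains another.

Suppose $e$ is the $i$th edge at the atom named $A$ and the $j$th edge at the
rule named $R$. Define a path $\pi_e$ from $A$ to $R$ as follows. In its
\emph{rising half}, add $p_i$, then $q_j$, then the elements of $R$ in order. In
its \emph{falling half}, remove the elements of $A$ in order, then $p_i$, then
$q_j$. Its length is $2\ell+5$, which is odd. The legal sets are the names and
the sets on these paths.

Every legal set meets $X$ or $Y$ in a full name. To test legality, read off that
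name and inspect the at most $\Delta$ paths at that vertex. So a circuit for
legality can be built in polynomial time.

We claim that the paths are internally disjoint, and that legal sets differing
in one element are consecutive on a path. Let $S\subseteq T$ be legal.
\begin{itemize}
\item Suppose $S$ is interior to $\pi_e$. Then $S$ contains $A\cup\{p_i\}$ or
$R\cup\{q_j\}$. As $T$ contains a port, it is interior to some path $\pi_{e'}$.
For any such $e'$, we have $T\subseteq A'\cup R'\cup\{p_{i'},q_{j'}\}$ in the
corresponding notation. Hence $(A,i)=(A',i')$ or $(R,j)=(R',j')$, and so $e=e'$.
Taking $T=S$ proves internal disjointness.
\item Suppose $S$ is a name and $T\ne S$. Then $T$ is interior to some path
$\pi_{e'}$, and the same containment shows that $S$ is an end of that path.
\end{itemize}
So distinct comparable legal sets lie on a common path. Apart from the largest
set of that path, a rising set contains $A$ but not $R$, and a falling set
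contains $R$ but not $A$. Comparable sets therefore lie in the same half. If
they differ in one element, they are consecutive. This proves the claim.

The flipping game is thus the non-backtracking game on $K$ with every edge
replaced by a path of odd length. Once entered, such a path must be followed to
its end, and it acts as one move. Start at the name of the initial configuration
and apply Lemma~\ref{lem:horn}.
\end{proof}

\begin{theorem}\label{thm:hub}
For any fixed bit, deciding whether Player 1 can force a win is EXPTIME-hard for
planar systems made of 1-toggles and copies of that bit.
\end{theorem}

\begin{proof}
We reduce from the flipping game. Take one bit for each element of $U$, all with
the same hub $h$, and let their values represent the initial set. Add the
circuit system of the legality circuit, with the probes as inputs, and a
1-toggle from $h$ to the output gate. The robot starts at $h$. For a planar
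drawing, put the bits in a row above $h$ and below the circuit, and route the
last toggle around the side.

Suppose the robot enters the circuit while all bits are at rest. At a gate, the
legal moves go to its arguments: the toggle just used is the ko gadget, and the
other toggles from above still point in. By (B2) and induction from the inputs,
the player to move at a gate wins if its value is 1 and loses if its value is 0.
So the player who enters the circuit from $h$ loses if the current set is legal,
and wins if it is not.

Consequently, at a legal set, both entering the circuit and flipping to an
illegal set lose. After we discard these moves, (B1) shows that what remains is
exactly the flipping game.
\end{proof}

\subsection{Building a Bit}

\begin{lemma}\label{lem:bit}
Let $G$ be a bounce-free reversible deterministic gadget that is not a pointer.
Then there is a bit made of copies of $G$ and of 1-toggles between distinct
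nodes.
\end{lemma}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,thick]
\begin{scope}
\node[nd] (h) at (0,0) {$h$};
\node[nd] (w) at (0,1.3) {$w$};
\node[nd] (y) at (-1.4,2.5) {$y$};
\node[nd] (z) at (1.4,2.5) {$z$};
\draw[->] (h)--(w); \draw[->] (w)--(y); \draw[->] (z)--(w);
\draw[line width=2.5pt] (y)--node[above]{$G$ in $s$}(z);
\draw[->,dashed] (1.4,3.5)--(z);
\node at (0,-0.8) {value 1};
\end{scope}
\begin{scope}[xshift=6cm]
\node[nd] (h) at (0,0) {$h$};
\node[nd] (w) at (0,1.3) {$w$};
\node[nd] (y) at (-1.4,2.5) {$y$};
\node[nd] (z) at (1.4,2.5) {$z$};
\draw[->] (h)--(w); \draw[->] (y)--(w); \draw[->] (w)--(z);
\draw[line width=2.5pt] (y)--node[above]{$G$ in $s'$}(z);
\draw[->,dashed] (1.4,3.5)--(z);
\node at (0,-0.8) {value 0};
\end{scope}
\end{tikzpicture}
\caption{The bit of Case 1. Location $a$ is at $y$ and location $b$ is at $z$.}
\label{fig:bit}
\end{figure}

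\begin{proof}
In each of three cases, the only gadget touching $h$ is a 1-toggle, the
\defn{stem}, which at rest points from $h$ to a node $w$.

\paragraph{Case 1: some transition $(s,a)\to(s',b)$ has $b\in\open(s)$.}
Take a copy of $G$ with $a$ at a node $y$, with $b$ at the probe $z$, and with
all other locations dead ends. Join $w$ to $y$ and to $z$ by 1-toggles, as in
Figure~\ref{fig:bit}. Value 1 has state $s$ and arcs $w\to y$ and $z\to w$.
Value 0 has state $s'$ and arcs $y\to w$ and $w\to z$.

Entering from $h$ forces the walk $h,w,y,z,w,h$ from value 1, and the walk
$h,w,z,y,w,h$ from value 0. Each has five moves and exchanges the values. This
proves (B1).

Now let the robot arrive at the probe. With value 1, the player to move enters
$G$ at $b$, which is open. The robot reaches a dead end or $y$. At $y$, the
toggle points in and $G$ is the ko gadget. In either case the opponent is stuck.
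With value 0, the walk $z,y,w,z$ is forced, since the stem points into $w$.
After these three moves the bit has value 1, the opponent is to move at $z$, and
$G$ is not the ko gadget. The opponent wins by entering at $b$. This proves
(B2).

\medskip
From now on, assume that Case 1 does not apply. Then, for every transition
$(s,a)\to(s',b)$,
\begin{equation}\label{eq:closed}
b\notin\open(s)\qquad\text{and}\qquad a\notin\open(s'),
\end{equation}
where the second statement comes from the reverse transition. Say that a
location $c\notin\{a,b\}$ \defn{detects} this transition if $c$ is open in
exactly one of $s$ and $s'$, or if it is open in both and $f_s(c)$ and
$f_{s'}(c)$ remain different after identifying $a$ with~$b$.

\paragraph{Case 2: some location $c$ detects some transition
$(s,a)\to(s',b)$.}
Take a copy of $G$ with both $a$ and $b$ at $w$, and with $c$ at the probe. Draw
the connection from $a$ to $b$ along the side of $G$ that does not contain $c$,
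so that $w$ and the probe are on the outer face. The rest states are $s$ and
$s'$. By \eqref{eq:closed}, entering from $h$ forces three moves: the stem, the
transition or its reverse, and the stem again. This proves (B1).

At the probe, the only possible move enters $G$ at $c$. If that move leads to
$w$, it wins, because the stem points in and $G$ is the ko gadget. If $c$ is open
in exactly one rest state, make all remaining locations dead ends. If $c$ is open
in both, then at least one of $f_s(c)$ and $f_{s'}(c)$ lies outside
$\{a,b,c\}$. Penalize one such location and make the remaining locations dead
ends. Either way, the player at the probe wins in one rest state and loses in
the other. Giving these states the values 1 and 0 proves (B2).

\paragraph{Case 3: no location detects any transition.}
Together with \eqref{eq:closed}, this gives (P2). Since $G$ is not a pointer,
(P1) fails, so some state has transitions from $a$ to $b$ and from $c$ to $d$
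with $b\ne d$. Determinism gives $a\ne c$. By \eqref{eq:closed}, $b$ and $d$ are
closed, so all four locations are distinct.

Crossing either pair $\{a,b\}$ or $\{c,d\}$ reverses its direction, by
reversibility and \eqref{eq:closed}. It leaves the other pair as it was, since
neither location of that pair detects the transition. This argument can be
repeated after every crossing. So the two pairs behave as independent 1-toggles
that count as one gadget for the ko rule, and all four combinations of
directions occur as states.

Connect these toggles in parallel between $y$ and $z$, and use them in place of
the thick edge in Figure~\ref{fig:bit}. This can be done without crossings.
Indeed, there are two ways to split four cyclically ordered locations into
adjacent pairs. At least one differs from $\{\{a,b\},\{c,d\}\}$, and we use its
pairs as $y$ and $z$. For value 1, let one toggle point each way. For value 0,
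let both point from $z$ to $y$.

From value 1, crossing $G$ from $y$ to $z$ makes both toggles point to $y$. From
value 0, either way of crossing from $z$ to $y$ leaves one pointing each way.
Finally, with value 1, $G$ can be crossed from $z$ to $y$. These are the only
properties of $G$ used in Case 1, so (B1) and (B2) hold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts 1 and 2 were proved in Sections~\ref{sec:static} and~\ref{sec:pointers}.
In part 3, $\G$ contains a gadget that is not a pointer and a gadget that is not
static, possibly the same one. Lemma~\ref{lem:bit} builds a bit from the first
gadget and 1-toggles, so Theorem~\ref{thm:hub} gives EXPTIME-hardness for planar
systems. Lemma~\ref{lem:toggle} replaces every 1-toggle by copies of the second
gadget. Membership in EXPTIME is \cite[Lemma~5.1]{ACD23}.
\end{proof}

\subsection{Comparison with the Two-Robot Race}

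In the \defn{race} of \cite{DHL20}, each player has a robot and a goal, the
players alternately make one transition, and the first to reach their goal wins.
We take a player who cannot move to skip the turn. The gadget in the next
theorem is neither reversible nor bounce-free.

\begin{theorem}
There is a deterministic gadget with two states and three locations for which
the race is in P and the impartial game is EXPTIME-complete.
\end{theorem}

\begin{proof}
Take the transitions $(0,a)\to(1,b)$, $(1,a)\to(0,b)$, and $(1,c)\to(1,c)$. The
moves that change a robot's node do not depend on any state. So Player 1 wins
the race exactly when his distance to his goal is finite and at most Player 2's
distance to hers.

For the impartial game, use the reduction of Theorem~\ref{thm:hub} with two
changes. Replace each 1-toggle by the one-way passage from $a$ to $b$ of a new
gadget. This leaves the legal moves at each gate unchanged. For each bit, use
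one gadget with $a$ and $b$ at the hub and $c$ at the probe. Flipping takes one
move. At the probe, the player to move is stuck in state 0. In state 1, that
player uses the transition at $c$, and the opponent is stuck. So the proof of
Theorem~\ref{thm:hub} applies.
\end{proof}

\section{Open Problems}

Our classification assumes that gadgets are bounce-free. A transition that
returns the robot to its entrance cannot be discouraged by penalizing another
location, so Lemmas~\ref{lem:toggle} and~\ref{lem:bit} do not directly extend.
Do further complexity classes occur among all reversible deterministic gadgets?

Without reversibility, PSPACE-completeness occurs, since single-use arcs give
Edge Geography. Can the impartial game be classified for all deterministic
$k$-tunnel gadgets? A small test case is an arc that becomes a wire after its
first use.

Finally, our EXPTIME reduction uses a hub of unbounded degree, and the bit in
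Figure~\ref{fig:bit} relies on an odd cycle. Does the game with 1-toggles and
wires remain EXPTIME-complete on planar graphs of bounded degree, or on
bipartite graphs?

\end{document}
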